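# On Input Design with the DC and TC Kernels: Least Energy and Spectral Lines at Infinite Model Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regularized impulse response estimation with the DC and TC kernels, the optimal power-constrained input can be computed numerically and is known not to be white, but little else is known about its form. In this paper, we ask which reductions of the prior variance an input can produce at all, and what each of them costs. We treat DC kernels with positive correlation, which include the TC kernel, in the limit where the model order and the input period tend to infinity at fixed energy. First, we characterize the attainable eigenvalues of the Bayesian mean square error matrix relative to the kernel, and give their least input energy in closed form. Second, we apply this formula to the $D$-optimal input. Whenever that input has finitely many spectral lines, they are the eigenvalues of an explicit orthogonal matrix, and their number can change only by one and only at frequency zero. Every number of lines occurs. Finally, any fixed number of lines appear in increasing order if the kernel decays slowly enough, and the rescaled limit of the $L$th threshold energy grows like $L^{3/2}$ with an explicit constant.

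## 1 Introduction

The kernel-based regularization method (KRM) estimates an impulse response under a Gaussian prior whose covariance, the kernel, describes decay and smoothness (Pillonetto & De Nicolao, 2010). Two standard choices are the diagonal correlated (DC) kernel and its special case, the tuned-correlated (TC) kernel (Chen, Ohlsson & Ljung, 2012).

Input design for KRM began with Fujimoto & Sugie (2016), who maximized mutual information by a gradient method. Mu & Chen (2017) showed that for periodic inputs the problem is convex in the input autocorrelation. They also proved that a white autocorrelation is optimal for diagonal kernels but not for positively correlated DC kernels. Later work treated frequency response criteria (Fujimoto, Maruta & Sugie, 2018), the recovery of inputs from their autocorrelation (Mu et al., 2023a), and optimality conditions and faster algorithms (Mu et al., 2023b). To our knowledge, these results give no analytic description of the optimal input for the DC or TC kernel.

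The difficulty is that the information matrix is Toeplitz while the kernel is not, so their relative eigenvalues cannot be assigned freely. In this paper, we make these eigenvalues the design variables. We ask which values they can take and, in the spirit of least costly identification (Bombois et al., 2006), how much energy each choice requires.

We proceed in two steps, at infinite model order. In the first step, we answer both questions in closed form. The key observation is that the design problem contains the Lax matrix of an integrable particle system, whose spectral theory is due to Ruijsenaars (1995). In the second step, we use the energy formula to describe the $D$-optimal input and the way it acquires new spectral lines. That mechanism resembles the one known for the amplitude-constrained Gaussian channel (Barletta & Dytso, 2026). For slowly decaying kernels we also locate the transitions.

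Section 2 recalls the estimator and the finite design problem, and Section 3 formulates its limit. Section 4 gives the main results, Section 5 treats two special cases, and Section 6 concludes. The proofs are collected in the Appendix.

## 2 Regularized FIR Model Estimation with Periodic Inputs

Consider the finite impulse response (FIR) model

$$y(t)=\sum_{k=1}^n g_ku(t-k)+\varepsilon(t),\qquad t=1,\dots,N, \tag{1}$$

where $\varepsilon$ is white Gaussian noise with variance $\sigma^2$. The prior of $[g_1,\dots,g_n]^T$ is $\mathscr N(0,P)$ with the DC kernel

$$P_{kj}=c\lambda^{(k+j)/2}\rho^{|k-j|},\qquad c>0,\quad 0<\lambda<1,\quad 0<\rho<1. \tag{2}$$

These parameter ranges are assumed throughout. The TC kernel is the case $\rho=\sqrt\lambda$.

Let the input have period $N\ge n$ and energy $\mathscr E$ per period. The Gram matrix of the regressors is then the Toeplitz matrix $R=[r_{|k-j|}]$, where $r_j=\sum_{t=0}^{N-1}u(t)u(t-j)$. The Bayesian mean square error (MSE) matrix $M_N=\sigma^2(R+\sigma^2P^{-1})^{-1}$ satisfies

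$$P^{-1}M_N=(I+\sigma^{-2}RP)^{-1}. \tag{3}$$

By Mu & Chen (2017, Section 4), the attainable vectors $r=[r_0,\dots,r_{n-1}]^T$ form the convex hull $\mathscr F$ of the points $\mathscr E[1,\cos\omega,\dots,\cos(n-1)\omega]^T$, $\omega\in2\pi\mathbb Z/N$. The $D$-optimal autocorrelation is

$$r^*_{\rm D}=\arg\max_{r\in\mathscr F}\ \log\det(I+\sigma^{-2}RP). \tag{4}$$

## 3 Problem Formulation

### 3.1 Input Spectra and Gains

An *input spectrum* is a nonzero finite positive measure $\mu$ on the unit circle $\mathbb T$ that is invariant under conjugation. Its autocorrelation is $r_j=\int z^jd\mu$ and its energy is $\mu(\mathbb T)$. The points $e^{\iota\omega}$ of its support are called *lines*, so a sinusoid has two lines and a constant input has one. The set $\mathscr F$ corresponds to spectra supported on the $N$th roots of unity.

Let $K_\mu$ be the integral operator on $L^2(\mu)$ with kernel

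$$\sigma^{-2}\sum_{k,j\ge1}P_{kj}\,z^{k-1}\bar y^{\,j-1}. \tag{5}$$

We call its eigenvalues $m_1\ge m_2\ge\dots\ge0$ the *gains* of $\mu$. If (5) is truncated to $k,j\le n$, the nonzero eigenvalues are those of $\sigma^{-2}RP$. By (3), $1/(1+m_i)$ is thus the fraction of prior variance left in the $i$th best identified direction.

The $D$-optimal design problem at infinite order is

$$\mu^*=\arg\max_{\mu(\mathbb T)=\mathscr E}\mathcal I(\mu),\qquad \mathcal I(\mu)=\sum_i\log(1+m_i). \tag{6}$$

**Proposition 1.** *Problem (6) has a unique solution. If $n\to\infty$ with $N\ge n$ and with $\mathscr E,\sigma^2,c,\lambda,\rho$ fixed, then $(r^*_{\rm D})_j\to\int z^jd\mu^*$ for every $j$.*

### 3.2 Problem Statement

We address three questions.

1. Which sequences $(m_i)$ are the gains of an input spectrum?
2. What is the least energy that produces given gains, and which spectrum attains it?
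3. How do the lines of $\mu^*$ change with $\mathscr E$?

We use the abbreviations

$$a=\rho\sqrt\lambda,\qquad \beta=\frac{(1-\lambda)^2}{\lambda},\qquad \kappa=\frac{\rho^2}{1-\rho^2},\qquad w(z)=(1-az)(1-a/z). \tag{7}$$

With a spectrum $\mu$ of energy $\mathscr E$ we associate the *weighted spectrum* $\nu$ and the *normalized energy* $s$:

$$d\nu=\frac{c\lambda(1-\rho^2)}{\sigma^2}\,\frac{d\mu}{w},\qquad s=\int w\,d\nu=\frac{c\lambda(1-\rho^2)}{\sigma^2}\,\mathscr E. \tag{8}$$

## 4 Main Results

### 4.1 Attainable Gains and Their Least Energy

Call a nonzero sequence $\ell=(\ell_1,\ell_2,\dots)$ *admissible* if

$$0\le\ell_{i+1}\le\lambda\ell_i\quad\text{for all }i. \tag{9}$$

Call it *strict* if, in addition, $\ell_{i+1}<\lambda\ell_i$ whenever $\ell_i>0$. Its *length* is the number of its nonzero entries. With all indices running over the nonzero entries, define

$$V_i=\prod_{j\ne i}\Big(1-\frac{\beta\,\ell_i\ell_j}{(\ell_i-\ell_j)^2}\Big)^{1/2}\in[0,1], \tag{10}$$

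$$C(\ell)=(1-\lambda)\sum_i\ell_i\,\big(1+a^2-2aV_i\big). \tag{11}$$

**Theorem 1.** *A summable sequence $m_1\ge m_2\ge\dots\ge0$ consists of the gains of some input spectrum if and only if there is an admissible $\ell$ such that, for all $t$,*

$$\prod_i(1+tm_i)=(1+\kappa)\prod_i(1+t\ell_i)-\kappa\prod_i(1+t\lambda\ell_i). \tag{12}$$

*This $\ell$ is unique, and its length, finite or infinite, is the number of lines of the spectrum. The least normalized energy of a spectrum with these gains is $C(\ell)$, and it is attained.*

To find $\ell$ from the gains, divide the coefficient of $t^k$ on the left of (12) by $1+\kappa-\kappa\lambda^k$. The result is $\prod_i(1+t\ell_i)$.

For a strict $\ell$ of finite length $L$, define the positive numbers

$$p_i=(1-\lambda)\ell_i\prod_{j\ne i}\frac{\ell_i-\lambda\ell_j}{\ell_i-\ell_j},\qquad q_i=(1-\lambda)\ell_i\prod_{j\ne i}\frac{\ell_i-\ell_j/\lambda}{\ell_i-\ell_j}, \tag{13}$$

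and define $Z\in\mathbb R^{L\times L}$ and $b\in\mathbb R^L$ by

$$Z_{ij}=\frac{\sqrt{p_iq_j}}{\ell_i-\lambda\ell_j},\qquad b_i=\sqrt{p_i}. \tag{14}$$

**Theorem 2.** *Let $\ell$ be strict and of finite length $L$. Then $Z$ is orthogonal, and exactly one spectrum $\mu_\ell$ attains the least energy. Its weighted spectrum $\nu_\ell$ is given by*

$$\int z^kd\nu_\ell=b^TZ^kb,\qquad k\in\mathbb Z.$$

*Its lines $e^{\iota\omega_1},\dots,e^{\iota\omega_L}$ are the eigenvalues of $Z$, and $\sum_i\cos\omega_i=\sum_iV_i$. There is never a line at frequency $\pi$. There is a line at frequency $0$ if and only if $L$ is odd.*

**Example 1.** For $L=1$, the cheapest input is constant. For $L=2$, it is a sinusoid whose frequency $\omega\in(0,\pi/2)$ satisfies $\sin\omega=\sqrt{\beta\ell_1\ell_2}/(\ell_1-\ell_2)$.

**Remark 1.** For finite $L$, the objects (9), (10) and (14) are known in mathematical physics. They are the range of the action variables of the trigonometric Ruijsenaars–Schneider system, the coefficients of its dual Hamiltonian, and a form of its dual Lax matrix at zero angles. See Ruijsenaars (1995) and Fehér & Klimčík (2011, eqs. (1.1)–(1.6)). We rederive what we need. Our contribution is the reduction of the design problem to these variables, the energy formula, and the consequences below.

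### 4.2 Reduced Input Design Problem

Setting $t=1$ in (12) shows that $\mathcal I(\mu)=J(\ell)$, where

$$J(\ell)=\sum_i\log(1+\ell_i)+\log\big(1+\kappa(1-\Pi)\big),\qquad \Pi=\prod_i\frac{1+\lambda\ell_i}{1+\ell_i}. \tag{15}$$

Its partial derivatives are

$$\partial_iJ=\frac1{1+\ell_i}\Big(1+\frac{\tau}{1+\lambda\ell_i}\Big),\qquad \tau=\frac{(1-\lambda)\kappa\Pi}{1+\kappa(1-\Pi)}. \tag{16}$$

For a Lagrange multiplier $\gamma>0$, put

$$X=\frac1{a\beta}\Big(\frac{1+\tau}{(1-\lambda)\gamma}-(1-a)^2\Big). \tag{17}$$

**Theorem 3.** *Fix a normalized energy $s>0$.*

1. *The function $J$ has a unique maximizer $\ell^*$ among admissible sequences with $C(\ell)=s$, and $\ell^*$ is strict. If its length is finite, then $\mu^*=\mu_{\ell^*}$. Otherwise $\mu^*$ is the weak limit of $\mu_{(\ell_1^*,\dots,\ell_L^*)}$ as $L\to\infty$.*

2. *A strict $\ell$ of finite length $L$ with $C(\ell)=s$ equals $\ell^*$ if and only if, for some $\gamma>0$,*

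$$\partial_iJ=\gamma\,\partial_iC\quad(i=1,\dots,L)\qquad\text{and}\qquad\sum_{i=1}^LV_i\ge X. \tag{18}$$

3. *In that case the optimal frequencies obey the counting rule*

$$X\le\sum_{i=1}^L\cos\omega_i<X+1. \tag{19}$$

**Remark 2.** Global optimality is usually verified by an inequality at every frequency. In (18), one scalar inequality suffices. If the frequencies are low enough that the sum in (19) is close to $L$, then (19) reads the number of lines off $X$.

### 4.3 How New Lines Appear

Let $L(\mathscr E)\in\{1,2,\dots,\infty\}$ be the number of lines of $\mu^*$.

**Theorem 4.**

1. *Suppose that $L(\bar{\mathscr E})=L<\infty$. For all $\mathscr E$ near $\bar{\mathscr E}$, we have $L(\mathscr E)\in\{L,L+1\}$, and each line at a nonzero frequency continues as exactly one line. The value $L+1$ can occur only if $\sum_i\cos\omega_i=X$ at $\bar{\mathscr E}$. It arises from a new line at frequency $0$ if $L$ is even, and from a splitting of the line at frequency $0$ if $L$ is odd.*

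2. *There is a finite $\mathscr E_\infty$ such that, on $(0,\mathscr E_\infty)$, the function $L(\mathscr E)$ is finite and takes every positive integer value. It tends to infinity as $\mathscr E\uparrow\mathscr E_\infty$.*

Thus, as long as the optimal input is a finite sum of sinusoids, every sinusoid in it originates from the splitting of a constant term.

## 5 Optimal Input in Two Special Cases

### 5.1 Low Energy

**Proposition 2.** *The constant input solves (6) if and only if*

$$\mathscr E\le\mathscr E_1=\frac{\sigma^2}{c}\cdot\frac{a(1-a^2)(1-\lambda)^3}{\lambda^2(1-\rho^2)(1-\lambda a^2)}. \tag{20}$$

*For the TC kernel, $\mathscr E_1=\dfrac{\sigma^2}{c}\cdot\dfrac{(1-\lambda)^2(1+\lambda)}{\lambda(1+\lambda+\lambda^2)}$.*

### 5.2 Slowly Decaying Kernels

Theorem 4 does not exclude that a line is lost as the energy grows. We exclude this for any fixed number of transitions when $\lambda$ and $\rho$ are close to one, as happens under fast sampling. Fix $\vartheta>0$ and let

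$$\lambda=e^{-h},\qquad\rho=e^{-\vartheta h/2},\qquad h>0.$$

The TC kernel is the case $\vartheta=1$.

**Theorem 5.** *There are numbers $0<t_1<t_2<\cdots$, depending only on $\vartheta$, with the following properties.*

1. *For every $L_0$ and all sufficiently small $h$, there are energies $0=\mathscr E_0<\mathscr E_1<\dots<\mathscr E_{L_0}$ such that $L(\mathscr E)=L$ on $(\mathscr E_{L-1},\mathscr E_L]$ for $L=1,\dots,L_0$. For each fixed $L$,*

$$\lim_{h\to0}\frac{c\,\vartheta\,\mathscr E_L}{\sigma^2h^2}=t_L.$$

2. *As $L\to\infty$, we have $t_L\sim\Gamma L^{3/2}$, where*

$$\Gamma=\frac1{3\pi}\int_0^\infty\Big(\frac{\log(1+y)}{y}\Big)^{3/2}dy\approx0.955. \tag{21}$$

In the limit $h\to0$, the number of lines therefore grows like the $2/3$ power of the rescaled energy.

## 6 Conclusions

For positively correlated DC kernels at infinite model order, we have found all attainable gains and their least energy. This describes the $D$-optimal input through an explicit orthogonal matrix, and shows that a finite set of lines can grow or shrink only at frequency zero.

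We have not proved that $L(\mathscr E)$ is nondecreasing for all hyperparameters. The $A$- and $E$-criteria are not functions of the gains alone and are not covered.

## Appendix A

This appendix proves the results of Sections 3–5, using the lemmas of Appendix B. The symbols $T_\nu$, $Z_\nu$, $\ell(\nu)$ and $v_\nu$ are defined at the beginning of Appendix B.

### A.1 Proof of Proposition 1

Existence and uniqueness are part of Lemma B1. Truncating (5) changes $K_\mu$ in trace norm by at most

$$\sigma^{-2}\mathscr E\sum_{\max(k,j)>n}P_{kj}\to0.$$

Hence the criterion in (4) converges to the weakly continuous function $\mathcal I$, uniformly over spectra of energy $\mathscr E$. As $N\to\infty$, $\mu^*$ is a weak limit of spectra on the $N$th roots of unity. Therefore every weak limit point of spectra solving (4) maximizes $\mathcal I$, and so equals $\mu^*$. ∎

### A.2 Proof of Theorems 1 and 2

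By Lemma B1, the gains of $\mu$ satisfy (12) with $\ell=\ell(\nu)$, whose length is the number of lines. Comparing coefficients in (12) shows that the gains and $\ell$ determine each other.

For an admissible $\ell$ of finite length, the numbers (13) are nonnegative. Taking residues gives

$$\Theta(x):=\prod_j\frac{x-\lambda\ell_j}{x-\ell_j}=1+\sum_i\frac{p_i}{x-\ell_i},\qquad\frac1{\Theta(x)}=1-\sum_i\frac{q_i}{x-\lambda\ell_i}. \tag{A.1}$$

Expansion at infinity yields $\sum p_i=\sum q_i=(1-\lambda)\sum\ell_i$. Since $\lambda+1/\lambda=2+\beta$, we also have $\sqrt{p_iq_i}=(1-\lambda)\ell_iV_i$. Hence

$$C(\ell)=\sum_i\big(\sqrt{p_i}-a\sqrt{q_i}\big)^2. \tag{A.2}$$

*Step 1: lower bound.* Let $\nu$ consist of $L$ atoms. It need not be symmetric. By (B.1), $T_\nu-\mathbf 1\mathbf 1^H$ has eigenvalues $\lambda\ell_i$. Interlacing under a rank-one perturbation gives (9), so the $\ell_i$ are distinct.

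Let $f_i$ and $f_i'$ be the coordinates of the functions $\mathbf 1$ and $\bar z=Z_\nu^{-1}\mathbf 1$ in an orthonormal eigenbasis of $T_\nu$. By (B.1), $\lambda T_\nu+\bar z\bar z^H$ has eigenvalues $\ell_i$. The determinant formula for these two rank-one perturbations gives

$$\Theta(x)=1+\sum_i\frac{|f_i|^2}{x-\ell_i},\qquad\frac1{\Theta(x)}=1-\sum_i\frac{|f_i'|^2}{x-\lambda\ell_i}.$$

Thus $|f_i|^2=p_i$ and $|f_i'|^2=q_i$. By (A.2),

$$\int w\,d\nu=\|\mathbf 1-a\bar z\|^2=\sum_i|f_i-af_i'|^2\ge C(\ell(\nu)). \tag{A.3}$$

*Step 2: construction.* Let $\ell$ be strict of length $L$, and put $\Lambda=\operatorname{diag}(\ell_i)$. By (A.1), $\Theta(\lambda\ell_j)=0$ and $\Theta'(\lambda\ell_j)=-1/q_j$. These identities read

$$\sum_i\frac{p_i}{\ell_i-\lambda\ell_j}=1,\qquad\sum_i\frac{p_i}{(\ell_i-\lambda\ell_j)^2}=\frac1{q_j}.$$

So the $j$th column of $Z$ is a unit eigenvector of $\Lambda-bb^T$ with eigenvalue $\lambda\ell_j$, and $(Z^Tb)_j=\sqrt{q_j}$. Hence $Z$ is orthogonal and $\Lambda-bb^T=\lambda Z\Lambda Z^T$. Iteration gives

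$$\Lambda=\sum_{k\ge0}\lambda^kZ^kbb^TZ^{-k}.$$

As $\Lambda$ is nonsingular, $b$ is a cyclic vector of $Z$. The spectral measure $\nu_\ell$ of $Z$ at $b$ therefore has $L$ atoms, and it is symmetric because $Z$ and $b$ are real. The spectral theorem identifies $(Z,b,\Lambda)$ with $(Z_\nu,\mathbf 1,T_\nu)$ for $\nu=\nu_\ell$. Thus $\ell(\nu_\ell)=\ell$ and

$$\int w\,d\nu_\ell=\|b-aZ^Tb\|^2=C(\ell).$$

*Step 3: passage to the limit.* Under (9), we have $\ell_i\le\lambda^{i-1}\ell_1$, and the expression in parentheses in (10) lies in $[1-\lambda^{|i-j|-1},1]$. By dominated convergence, $C$ is continuous under entrywise convergence of admissible sequences.

Finitely supported measures are weakly dense. So Lemma B1 extends (9) and (A.3) to every $\nu$.

Conversely, any admissible $\ell$ is an entrywise limit of strict sequences of finite length. The corresponding measures from Step 2 have bounded mass. Any weak limit point $\nu$ is symmetric and satisfies $\ell(\nu)=\ell$ and $\int w\,d\nu=C(\ell)$. This proves Theorem 1.

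*Step 4: uniqueness and location of the lines.* Let $\ell$ be strict of length $L$, and suppose equality holds in (A.3). Then $f_i$ and $f_i'$ have the same phase, and we may choose the eigenbasis so that both are positive. By (B.1),

$$T_\nu Z_\nu-\lambda Z_\nu T_\nu=\mathbf 1\bar z^H.$$

So $Z_\nu$ has the matrix (14), and $\nu=\nu_\ell$. Also $Z_{ii}=V_i$, whence $\sum\cos\omega_i=\operatorname{Tr}Z=\sum V_i$.

The real orthogonal matrix $Z$ has simple eigenvalues. Hence the set of $\ell$ for which $-1$ is an eigenvalue is both open and closed in the convex cone of strict sequences of length $L$. When all ratios $\ell_{i+1}/\ell_i$ tend to zero, $\operatorname{Tr}Z\to L$, so this set is not the whole cone. It is therefore empty. Nonreal eigenvalues come in pairs, so $1$ is an eigenvalue exactly when $L$ is odd. ∎

### A.3 Proof of Theorem 3

*Part 1.* The function $C$ is positive and homogeneous of degree one. By (12), $J(t\ell)=\sum\log(1+tm_i)$ has a positive derivative in $t$. Theorem 1 then shows that maximizing $J$ subject to $C=s$ is equivalent to (6). Uniqueness of $\ell^*$ follows from that of $\mu^*$.

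Suppose $\ell^*$ is not strict, and let $j$ be the first index with $\ell^*_{j+1}=\lambda\ell^*_j>0$. Multiply all entries after the $j$th by $1-\epsilon$. No $V_i$ decreases, so no term of (11) increases. Exactly one factor of $V_j$ was zero, so $V_j$ becomes at least a positive constant times $\sqrt\epsilon$. Thus $C$ decreases by at least a positive constant times $\sqrt\epsilon$, while $J$ changes by $O(\epsilon)$ by (16). For small $\epsilon$, rescaling to $C=s$ gives a larger value of $J$, a contradiction.

The statements about $\mu^*$ now follow from Theorem 2, Step 3 above, and the uniqueness of $\mu^*$.

*Part 2.* If $\ell=\ell^*$, it is an interior maximizer among sequences of length $L$. Euler's identity gives $\ell^T\nabla C=s>0$. So the equations in (18) hold with $\gamma=\ell^T\nabla J/s>0$.

Now assume these equations, and let $\nu=\nu_\ell$. By Lemma B2, $\gamma w-v_\nu$ vanishes on the lines, so $\gamma=s^{-1}\int v_\nu d\nu$. By Lemma B1, $\nu$ is optimal if and only if $\gamma w-v_\nu\ge0$ on $\mathbb T$. The factor $B$ in (B.3) is positive on $\mathbb T$ away from the lines. Hence this holds if and only if $\sum V_i\ge X$.

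*Part 3.* The function $x/(1-x)^2$ has derivative at least $1$ on $[0,1)$. It follows from (10) that

$$\partial_L(\ell_iV_i)\le-\tfrac12\beta V_i\quad(i<L),\qquad\partial_L(\ell_LV_L)\le V_L\le1.$$

With (16) and (18), this gives

$$\gamma(1-\lambda)\Big((1-a)^2+a\beta\sum_{i<L}V_i\Big)\le\gamma\,\partial_LC=\partial_LJ<1+\tau.$$

So $\sum_{i<L}V_i<X$. Together with $V_L\le1$, (18) and Theorem 2, this proves (19). ∎

### A.4 Proof of Theorem 4

*Part 1.* At $\bar{\mathscr E}$, formula (B.3) lists all zeros of $F=\gamma w-v_\nu$ on $\mathbb T$. There is a double zero at each line. There are two further zeros, both at $z=1$, exactly when $\sum V_i=X$.

Surround the distinct zeros by small disjoint discs. By Lemma B1, $F$ varies continuously with $\mathscr E$, uniformly near $\mathbb T$. So for $\mathscr E$ near $\bar{\mathscr E}$, all lines lie in the discs, and Hurwitz's theorem preserves the number of zeros in each disc.

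Since $F\ge0$ on $\mathbb T$, each line is a zero of order at least two. By weak continuity of $\mu^*$, each disc that contained a line still contains one. Hence only a disc at $z=1$ can gain a line, and it can gain at most one. Symmetry under conjugation gives the two stated forms.

*Part 2.* We first show that the set of energies with $L(\mathscr E)<\infty$ is bounded. Suppose $s\to\infty$ within this set. Since $\ell_1=O(s)$, conditions (9) give

$$\gamma s=\int v_\nu d\nu=\sum_i\frac{m_i}{1+m_i}\le J(\ell)=O(\log^2s).$$

At $z=-s^{3/4}$ we thus have $\gamma w(z)\to0$. By (B.4), $v_\nu(z)\ge1-o(1)$, so $F(z)<0$ for large $s$.

On the other hand, (B.3) gives $F(z)>0$ for all $z<0$. Indeed, conjugate lines contribute conjugate factors to $B$, a line at $1$ contributes a positive factor, and $-1$ is not a line. This is a contradiction.

By Part 1 and Proposition 2, the set where $L(\mathscr E)<\infty$ is also open and contains $(0,\mathscr E_1]$. Let $\mathscr E_\infty$ be the least positive energy outside it. The size of the support is lower semicontinuous under weak convergence, so $L(\mathscr E)\to\infty$ as $\mathscr E\uparrow\mathscr E_\infty$.

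If a value $L'\ge2$ were omitted on $(0,\mathscr E_\infty)$, Part 1 would split this interval into the nonempty open sets $\{L<L'\}$ and $\{L>L'\}$. This is impossible. ∎

### A.5 Proof of Proposition 2

Let $L=1$ and $\chi=1+\kappa(1-\lambda)$. Then $V_1=1$, and

$$s=(1-\lambda)(1-a)^2\ell_1,\qquad J=\log(1+\chi\ell_1),\qquad\tau=\frac{(\chi-1)(1+\lambda\ell_1)}{1+\chi\ell_1}.$$

The equation in (18) gives $(1-\lambda)(1-a)^2\gamma=\chi/(1+\chi\ell_1)$. The inequality $X\le1$ becomes

$$\ell_1\Big(1+\frac{\lambda(\chi-1)}{\chi}\Big)\le\frac{a\beta}{(1-a)^2}.$$

The bracket equals $(1-\lambda a^2)/(1-a^2)$. Theorem 3 and (8) now give (20). For the TC kernel, set $a=\rho^2=\lambda$. ∎

### A.6 Proof of Theorem 5

Write $\gamma=1/(Ah^3)$. We have $\beta=4\sinh^2(h/2)$ and $\kappa=1/(e^{\vartheta h}-1)$, and $1-\Pi$ vanishes at $h=0$. Hence $J$, $C/h^3$, $X$ and $V_i$ extend analytically in $(h,A,\ell)$ to a neighborhood of each point with $h=0$, $A>0$ and $\ell_1>\dots>\ell_L\ge0$. Their values at $h=0$ are $J_0$, $C_0$, $X_0$ and $1$, where the first three are defined in (B.6).

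Fix $L$ and apply the implicit function theorem along the compact branch $[A_{L-1},A_L]$ of Lemma B3. For small $h$, it gives a branch of solutions of $A\nabla J=\nabla C/h^3$ in $\mathbb R^L$. This branch is defined on a slightly larger interval and converges in $C^1$ as $h\to0$.

Along it, $\ell_L$, $C$ and $X-\sum_{i\le L}V_i$ have positive derivatives in $A$. So $\ell_L$ vanishes at a unique point $A_L^-$, and $X-\sum_{i\le L}V_i$ at a unique point $A_L^+$. As $h\to0$, $A_L^-\to A_{L-1}$ and $A_L^+\to A_L$.

The ratios $\ell_{i+1}/\ell_i$ stay bounded away from $1$. Thus for small $h$ and $A\in(A_L^-,A_L^+]$, the sequence is strict of length $L$. It is optimal by Theorem 3.

It remains to join consecutive branches. At $\ell_{L+1}=0$,

$$\partial_{L+1}J=1+\tau,\qquad\partial_{L+1}C=(1-\lambda)\Big((1-a)^2+a\beta\sum_{i\le L}V_i\Big).$$

So the $(L+1)$st equation reads $X=\sum_{i\le L}V_i$ there. Appending a zero to the $L$th branch at $A_L^+$ therefore solves the system in $\mathbb R^{L+1}$. By local uniqueness, this is the point $A_{L+1}^-$ of the next branch. The first branch starts at $\ell_1=0$, where the energy is zero.

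Let $\mathscr E_L$ be the energy at $A_L^+$, and let $t_L=C_0(\ell(A_L))$. Part 1 follows from (8), and Part 2 is Lemma B4. ∎

## Appendix B

Here $\nu$ is a finite positive measure on $\mathbb T$, not necessarily symmetric, and $\mu$ is related to it by (8). The superscript $H$ denotes the adjoint.

On $L^2(\nu)$, let $Z_\nu$ be multiplication by $z$, and let $T_\nu$ be the operator with kernel $1/(1-\lambda z\bar y)$. Then $T_\nu=\sum_{k\ge0}\lambda^kZ_\nu^k\mathbf 1\mathbf 1^HZ_\nu^{-k}$, so

$$T_\nu-\mathbf 1\mathbf 1^H=\lambda Z_\nu T_\nu Z_\nu^{-1}. \tag{B.1}$$

Let $\ell(\nu)$ list the positive eigenvalues of $T_\nu$ in decreasing order, followed by zeros if there are finitely many. Put

$$\psi(z)=[\sqrt{1+\kappa},\ \lambda^{1/2}z,\ \lambda z^2,\ \dots]^T,\qquad G_\nu=\int\psi\psi^Hd\nu,$$

$$v_\nu(z)=\psi(1/z)^T(I+G_\nu)^{-1}\psi(z),\qquad\sqrt\lambda<|z|<1/\sqrt\lambda.$$

The last assertion of the first lemma is a form of the equivalence theorem of Kiefer & Wolfowitz (1960).

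**Lemma B1.**

1. *The nonzero gains of $\mu$ are the nonzero eigenvalues of $G_\nu$, and (12) holds with $\ell=\ell(\nu)$. The length of $\ell(\nu)$ is the size of the support.*
2. *The entries of $\ell(\nu)$, the value $\mathcal I$, and the function $v_\nu$ (locally uniformly) are weakly continuous in $\nu$.*
3. *Subject to $\int w\,d\nu=s$, $\mathcal I$ has a unique maximizer. It is symmetric and weakly continuous in $s$. A feasible $\nu$ is the maximizer if and only if*

$$\gamma w-v_\nu\ge0\ \text{ on }\mathbb T,\qquad\text{where }\gamma=s^{-1}\textstyle\int v_\nu\,d\nu. \tag{B.2}$$

*In that case $\gamma w-v_\nu$ vanishes on the support.*

*Proof.* 1) Let $k(x)=\kappa+1/(1-\lambda x)$, so that $\psi(y)^H\psi(z)=k(z\bar y)$. Summing (5) along diagonals gives

$$\frac{c\lambda}{\sigma^2}\,\frac{1-a^2z\bar y}{(1-az)(1-a\bar y)(1-\lambda z\bar y)}=\frac{c\lambda(1-\rho^2)}{\sigma^2}\,\frac{k(z\bar y)}{(1-az)(1-a\bar y)}.$$

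So $K_\mu$ is unitarily equivalent to $T_\nu+\kappa\mathbf 1\mathbf 1^H$, whose nonzero eigenvalues are those of $G_\nu$.

The determinant $\det(I+tT_\nu+x\mathbf 1\mathbf 1^H)$ is affine in $x$. It equals $\prod(1+t\ell_i)$ at $x=0$ and, by (B.1), $\prod(1+t\lambda\ell_i)$ at $x=-t$. Its value at $x=\kappa t$ gives (12). The rank of $T_\nu$ is the dimension of the space of polynomials in $L^2(\nu)$, which is the size of the support.

2) Each entry of $G_\nu$ is weakly continuous. Its $(i,j)$ entry, $i,j\ge0$, is bounded by $(1+\kappa)\lambda^{(i+j)/2}\nu(\mathbb T)$, and these bounds are summable. So $G_\nu$ is continuous in trace norm, which proves the claims for $\mathcal I$ and $v_\nu$. The same argument with $\kappa=0$ covers $\ell(\nu)$.

3) The map $\nu\mapsto G_\nu$ is linear and injective, so $\mathcal I=\log\det(I+G_\nu)$ is strictly concave. The feasible set is weakly compact, and the problem is invariant under conjugation. This gives existence, uniqueness, symmetry and continuity in $s$.

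The derivative of $\mathcal I$ in the direction $\nu'-\nu$ is $\int v_\nu\,d(\nu'-\nu)$. By concavity, $\nu$ is optimal exactly when this is nonpositive for all feasible $\nu'$. It suffices to test $\nu'=s\delta_z/w(z)$, which gives (B.2). Finally, $\int(\gamma w-v_\nu)\,d\nu=0$. ∎

**Lemma B2.** *Let $\ell$ be strict of length $L<\infty$, with $C(\ell)=s$ and $\nabla J=\gamma\nabla C$ for some $\gamma>0$. Let $\nu=\nu_\ell$ have the lines $z_1,\dots,z_L$. Then $v_\nu$ is rational and*

$$\gamma w(z)-v_\nu(z)=\gamma a\,B(z)\Big(2-z-\frac1z+\beta\Big(\sum_iV_i-X\Big)\Big), \tag{B.3}$$

*where*

$$B(z)=\prod_{i=1}^L\frac{2-z/z_i-z_i/z}{2+\beta-z/z_i-z_i/z}.$$

*Moreover, for $|z|\ge2/\lambda$, with a constant depending only on $\lambda$ and $\rho$,*

$$v_\nu(z)=\frac{1+\tau}{1-\lambda}+O\Big(\frac{\sqrt s}{|z|}+\frac s{|z|^2}\Big). \tag{B.4}$$

*Proof.* Let $\nu_i$ be the masses of the lines. Let $H$ be the inverse of the matrix with entries $\delta_{ij}/\nu_i+k(z_j/z_i)$. The matrix inversion lemma gives

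$$v_\nu(z)=k(1)-\sum_{i,j}H_{ij}\,k(z_i/z)\,k(z/z_j). \tag{B.5}$$

So $v_\nu$ is finite at $0$ and $\infty$. Its only possible poles are simple ones at $\lambda z_i$ and $z_i/\lambda$.

Differentiating $J=\log\det H^{-1}+\sum\log\nu_i$ in $\kappa$ at fixed $\nu$, and using (15), gives

$$\sum_{i,j}H_{ij}=\frac{1-\Pi}{1+\kappa(1-\Pi)}\le1.$$

Hence

$$v_\nu(\infty)=k(1)-\kappa(1+\kappa)\sum_{i,j}H_{ij}=\frac{1+\tau}{1-\lambda}.$$

In (B.5), $k(z_i/z)=1+\kappa+O(1/|z|)$ and $k(z/z_j)=\kappa+O(1/|z|)$. Also $0\prec H\preceq\operatorname{diag}(\nu_i)$ and $\sum\nu_i\le s/(1-a)^2$. The Cauchy–Schwarz inequality for $H$ now gives (B.4).

Next vary the $L$ masses and the $L$ frequencies independently, obtaining measures $\nu'$. The eigenvalues $\ell(\nu')$ are simple and hence smooth. By (A.3), the function $\int w\,d\nu'-C(\ell(\nu'))$ is nonnegative. It vanishes at $\nu$, so its gradient vanishes there. Therefore $J(\ell(\nu'))-\gamma\int w\,d\nu'$ is stationary at $\nu$. This says that $F=\gamma w-v_\nu$ and its derivative vanish at every $z_i$.

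The function $B$ has double zeros at the $z_i$, simple poles at $\lambda z_i$ and $z_i/\lambda$, and $B(0)=B(\infty)=1$. So $F/B$ has poles only at $0$ and $\infty$, and

$$F/B=\gamma a(\xi-z-1/z)$$

for a constant $\xi$. At infinity, $B(z)=1+\beta z^{-1}\sum z_i+O(z^{-2})$, and $\sum z_i=\sum V_i$. Comparing constant terms gives

$$\gamma(1+a^2)-v_\nu(\infty)=\gamma a\Big(\xi-\beta\sum_iV_i\Big).$$

By (17), $\xi=2+\beta(\sum V_i-X)$. ∎

The last two lemmas concern the limit $h\to0$. Put $\alpha=(1+\vartheta)/2$, $Y=\sum_i\ell_i/(1+\ell_i)$ and $\tau_0=1/(\vartheta+Y)$. Define

$$\begin{aligned}J_0&=\sum_i\log(1+\ell_i)+\log(1+Y/\vartheta),\\ C_0&=\alpha^2\sum_i\ell_i+\sum_{i<j}\frac{\ell_i\ell_j(\ell_i+\ell_j)}{(\ell_i-\ell_j)^2},\\ X_0&=A(1+\tau_0)-\alpha^2.\end{aligned} \tag{B.6}$$

A pair term is $0$ if both entries vanish, and $+\infty$ if they are equal and positive.

**Lemma B3.** *For $A>0$, the function $AJ_0-C_0$ has a unique maximizer $\ell(A)$ among nonincreasing nonnegative sequences of finite length. There are numbers $0<A_0<A_1<\cdots$ such that the following hold on $[A_{L-1},A_L]$.*

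1. *The maximizer has length at most $L$. It is a smooth solution of $A\nabla J_0=\nabla C_0$ in $\mathbb R^L$, with $\ell_1>\dots>\ell_L\ge0$ and nonsingular Jacobian.*
2. *The quantities $\ell_1,\dots,\ell_L$, $C_0$ and $X_0$ have positive derivatives in $A$.*
3. *We have $\ell_L=0$ at $A_{L-1}$, and $X_0=L$ at $A_L$.*

*Proof.* For $i<j$, the pair term is $\ell_i\phi(\ell_j/\ell_i)$, where $\phi(x)=\sum_{k\ge1}(2k-1)x^k$. It is convex and homogeneous of degree one. Its mixed derivative is nonpositive. Its derivative in $\ell_j$ is at least $1$, with equality at $\ell_j=0$.

*Existence.* Among sequences of length at most $M$, the objective is strictly concave and upper semicontinuous, and it tends to $-\infty$ at infinity. So it has a unique maximizer, of length $L$ say. If $L\ge1$, stationarity in $\ell_L$ gives $\alpha^2+L-1<A(1+\tau_0)$.

As $\tau_0\le1/\vartheta$, this bounds $L$ independently of $M$. So the maximizer is the same for all large $M$, and by uniqueness and compactness it is continuous in $A$. Appending a small entry cannot improve it, so $A(1+\tau_0)\le\alpha^2+L$.

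The maximizer is zero exactly when $A\le A_0:=\alpha^2\vartheta/(1+\vartheta)$, and $X_0=0$ at $A_0$. For $A>A_0$, we have shown that

$$L=\lceil X_0\rceil. \tag{B.7}$$

*Derivatives.* Take any solution of $A\nabla J_0=\nabla C_0$ with $\ell_1>\dots>\ell_L\ge0$. Since $\nabla^2C_0-A\nabla^2J_0\succ0$, it extends to a locally unique smooth branch. With $y_i=1/(1+\ell_i)$, the equations are $\partial_iC_0=Ay_i+A\tau_0y_i^2$. Differentiation in $A$, denoted by a dot, gives

$$(\mathcal N\dot\ell)_i=(\ell_i+\dot X_0)\,y_i^2,\qquad\mathcal N=\nabla^2C_0+\operatorname{diag}\big(Ay_i^2+2A\tau_0y_i^3\big).$$

The matrix $\mathcal N$ is positive definite with nonpositive off-diagonal entries. So $\mathcal N^{-1}$ is entrywise nonnegative. Homogeneity gives $(\nabla^2C_0)\ell=0$, and hence $(\mathcal N\ell)_i\ge A\ell_iy_i^2$.

Suppose $\dot X_0\le0$. Then $\mathcal N(\ell-A\dot\ell)\ge0$, so $A\dot\ell\le\ell$ entrywise and $A\dot Y=A\sum y_i^2\dot\ell_i\le Y$. Since $\tau_0Y<1$, this implies

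$$\dot X_0=1+\tau_0-A\tau_0^2\dot Y>1,$$

a contradiction. Hence $\dot X_0>0$. It follows that every $\dot\ell_i>0$, and $\dot C_0=A\nabla J_0^T\dot\ell>0$.

*Conclusion.* By (B.7), the maximizer solves the system in $\mathbb R^L$ whenever $L-1\le X_0\le L$. If $X_0=L-1$, it does so with $\ell_L=0$. Near any $A>A_0$, it therefore lies on one of at most two smooth branches through $\ell(A)$, and $\dot X_0>0$ on each. So the continuous function $X_0$ is strictly increasing. Since $X_0\ge A-\alpha^2$, it is unbounded, and we define $A_L$ by $X_0=L$. ∎

The next proof uses a subdivision argument that is standard for hypersingular Riesz energies; see Hardin & Saff (2005).

**Lemma B4.** *As $L\to\infty$, $C_0(\ell(A_L))\sim\Gamma L^{3/2}$.*

*Proof.* Let $U(A)=\max(AJ_0-C_0)$. We first show that $U(A)\sim2\Gamma A^{3/2}$.

Put $x_i=\log\ell_i$ and $f(x)=\log(1+e^x)$, so that $3\pi\Gamma=\int f(x)^{3/2}e^{-x/2}dx$. A pair term equals

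$$\frac{e^{x_i}+e^{x_j}}{4\sinh^2(d/2)},\qquad d=|x_i-x_j|,$$

and $d^2\le4\sinh^2(d/2)\le d^2e^d$. The term $A\log(1+Y/\vartheta)$ is nonnegative, and by (B.7) it is $O(A\log A)$ at the maximizer. We may therefore ignore it. Fix $\delta>0$ and divide the real line into cells $[x,x+\delta)$, $x\in\delta\mathbb Z$.

*Upper bound.* Discard pairs from different cells. In a cell with $M$ points, the $M-k$ distances between points $k$ places apart sum to at most $k\delta$. By Jensen's inequality, the pair terms of the cell sum to at least

$$\frac{2e^{x-\delta}}{\delta^2}\sum_{k<M}\frac{(M-k)^3}{k^2}\ge\frac{\pi^2}3\,e^{x-2\delta}\,\frac{M^3}{\delta^2}$$

once $M\ge M_0(\delta)$. Maximizing over $M$ shows that such a cell contributes at most

$$\frac{2\delta}{3\pi}\big(Af(x+\delta)\big)^{3/2}e^{\delta-x/2}$$

to $U(A)$. The cells with fewer points contribute at most

$$M_0\sum_x\max\{0,\ Af(x+\delta)-\alpha^2e^x\}=O(A\log^2A).$$

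Letting $A\to\infty$ and then $\delta\to0$ gives $\limsup U(A)/A^{3/2}\le2\Gamma$.

*Lower bound.* Take finitely many consecutive cells. In the cell at $x$, place $M=\lfloor\delta\sqrt{Af(x)e^{-x}}/\pi\rfloor$ points at $x+j\delta/M$, $0\le j<M$. The pairs within this cell cost at most $\frac{\pi^2}3e^{x+\delta}M^3/\delta^2$.

Two points $k$ places apart cost $O(A/k^2)$, and at most $k$ such pairs straddle a given cell boundary. So pairs from different cells cost $O(A\log A)$ in total. Also $\sum\ell_i=O(\sqrt A)$. Hence

$$\liminf\frac{U(A)}{A^{3/2}}\ge\frac{1-e^\delta/3}{\pi}\sum_x\delta f(x)^{3/2}e^{-x/2}.$$

Using more and more cells and then letting $\delta\to0$ gives $2\Gamma$.

*Conclusion.* The function $U$ is convex and has the subgradient $J_0(\ell(A))$ at $A$. Comparing with difference quotients at $(1\pm\epsilon)A$ gives $J_0\sim3\Gamma A^{1/2}$. Therefore $C_0=AJ_0-U\sim\Gamma A^{3/2}$.

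In particular, $\ell_1=O(A^{3/2})$. The inequality

$$\log(1+\ell_i)\le\big(1+\log(1+\ell_1)\big)\frac{\ell_i}{1+\ell_i}$$

then gives $J_0=O(Y\log A)$. So $Y\to\infty$, $\tau_0\to0$ and $X_0\sim A$. Thus $A_L\sim L$, which proves the lemma. ∎

## References

Barletta, L., & Dytso, A. (2026). On the evolution of the capacity-achieving input support for the amplitude-constrained AWGN channel. arXiv:2609.10039.

Bombois, X., Scorletti, G., Gevers, M., Van den Hof, P., & Hildebrand, R. (2006). Least costly identification experiment for control. *Automatica*, 42, 1651–1662.

Chen, T., Ohlsson, H., & Ljung, L. (2012). On the estimation of transfer functions, regularizations and Gaussian processes—revisited. *Automatica*, 48, 1525–1535.

Fehér, L., & Klimčík, C. (2011). Poisson–Lie interpretation of trigonometric Ruijsenaars duality. *Communications in Mathematical Physics*, 301, 55–104. arXiv:0906.4198.

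Fujimoto, Y., Maruta, I., & Sugie, T. (2018). Input design for kernel-based system identification from the viewpoint of frequency response. *IEEE Transactions on Automatic Control*, 63.

Fujimoto, Y., & Sugie, T. (2016). Informative input design for kernel-based system identification. In *Proceedings of the IEEE Conference on Decision and Control* (pp. 4636–4639).

Hardin, D. P., & Saff, E. B. (2005). Minimal Riesz energy point configurations for rectifiable $d$-dimensional manifolds. *Advances in Mathematics*, 193, 174–204.

Kiefer, J., & Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 363–366.

Mu, B., & Chen, T. (2017). On input design for regularized LTI system identification: Power-constrained input. arXiv:1708.05539.

Mu, B., et al. (2023a). On embeddings and inverse embeddings of input design for regularized system identification. *Automatica*, 147. arXiv:2209.13152.

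Mu, B., et al. (2023b). Input design for regularized system identification: Stationary conditions and sphere preserving algorithm. *IEEE Transactions on Automatic Control*, 68.

Pillonetto, G., & De Nicolao, G. (2010). A new kernel-based approach for linear system identification. *Automatica*, 46, 81–93.

Ruijsenaars, S. N. M. (1995). Action-angle maps and scattering theory for some finite-dimensional integrable systems III. Sutherland type systems and their duals. *Publications of the Research Institute for Mathematical Sciences*, 31, 247–353.
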